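# Server-Side Backpropagation: Training Every Layer of a Wide Mean-Field Network from Weak Clients' Last-Layer Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

In layer-wise partial training, a weak client runs the whole forward pass but differentiates only the output-side layers. We show that the server can compute the missing gradients itself, without any data, from aggregated *last-layer* gradients at randomly perturbed weights. We consider scalar-output networks with smooth activations and losses, bounded weights in the mean-field scaling, and bounded inputs of dimension at most the width.

For a plain network with $L$ hidden layers, $2^{O(L)}\epsilon^{-4}$ last-layer gradients recover the full gradient to error $\epsilon$. For a residual network of any depth, $O(\epsilon^{-7})$ per block suffice. Neither count grows with the width. The width must be large enough, and the perturbation and reporting error small enough. These thresholds depend on $\epsilon$, and for plain networks on $L$, but not on data heterogeneity. A federation with no strong client therefore reaches an approximate stationary point within the $O(\epsilon^{-2})$ rounds guaranteed for projected gradient descent.

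For plain networks of fixed depth, the precision requirement is sharp. With small perturbations of size $\tau$, a reporting error of a small multiple of $\tau^L$ is tolerated. A large multiple can force a number of reports exponential in the input dimension.

## 1 Introduction

Many devices that hold useful data in Federated Learning (FL) [1] can run a large model but cannot backpropagate through it. Width reduction methods [2, 3] give such *weak* clients a narrower model. EmbracingFL, proposed by Lee, Zhang, Prakash, Niu, and Avestimehr [4], keeps the architecture intact. Its weak clients stream the input-side layers through a forward pass and train only the output-side layers.

The input-side layers then receive gradients from the $s$ strong clients alone. The convergence bound in [4] accordingly has a non-vanishing term of order $\bar\sigma_y^2/s$, where $\bar\sigma_y$ measures the heterogeneity of those gradients. Recent hybrid-order methods [5, 6] estimate the missing gradients by random perturbation. They extract one scalar per perturbed pass, and their bounds grow with the number of input-side parameters or the effective rank of the Hessian.

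This leaves a basic question: *"Do a weak client's output-side gradients already contain the gradients of the layers that it does not train?"*

Our starting observation is that a last-layer gradient has one coordinate for each of the $n$ neurons in the last hidden layer. Perturbing these neurons independently runs $n$ experiments in one pass. Deeper perturbations are harder to see, because the layers above average them away. However, perturbing the intermediate layers too opens a random channel that carries all $n$ experiments to the output. The server chose this channel and can decode it.

We turn this observation into *server-side backpropagation*. For smooth networks with bounded mean-field weights, sufficiently large width, small perturbations, and accurate reports, we prove the following.

- **Plain networks.** At fixed depth and input dimension $d$, $O((1+d/n)\epsilon^{-4})$ last-layer gradients give the full gradient to error $\epsilon$ (Theorem 1).
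- **Residual networks.** For $d\le n$, the cost is linear in the depth, and the required precision is independent of the depth (Theorem 2).
- **Training.** Weak clients alone follow projected gradient descent on the global loss. The bound has no heterogeneity term (Theorem 3).

We also prove lower bounds for plain networks (Theorem 4). The exponent in our precision requirement is optimal, and the factor $d/n$ is necessary up to a logarithm. Loss values of any fixed accuracy cannot replace last-layer gradients without an exponential cost in the worst case.

## 2 Related Work

**Partial Model Training** -- HeteroFL [2] and FjORD [3] assign narrow sub-models, while EmbracingFL [4] and FedPLT [7] assign parts of the full model. In these methods a client supplies gradients only for its assigned parameters. We use the weakest client of [4], which differentiates one layer, and recover its contribution to all layers.

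**Training without Backpropagation** -- Gaussian perturbation estimators are classical [8]. The closest FL method is HO-FL [5]. With uniform client sampling, $d_{\rm ZO}$ input-side parameters, and $q$ perturbations, its squared gradient bound is $O(\sqrt{(1+d_{\rm ZO}/q)/T})$. MeZO [9] and HERON-SFL [6] replace the dimension by an assumed bound on the effective rank of the Hessian. Split forward gradients [10] combine an exact head gradient with directional derivatives of the trunk. Allen et al. [11] recover low-rank gradients from directional derivatives. Ikemoto [12] reconstructs backpropagation from fluctuations observed inside the network.

These methods apply to broader classes of objectives than ours. Within our class, we remove the dimension factor without a Hessian rank assumption and without observing earlier layers.

**Related Techniques** -- Wang, Lee, and Lei [13] apply Stein's lemma to gradients at Gaussian weights to reconstruct a training batch. Our one-layer step uses the same correlation idea. We work around arbitrary admissible weights and allow datasets of any size. Path expansions of derivatives underlie randomized automatic differentiation [14], and the short-path view of residual networks is due to Veit et al. [15]. Our denoising step follows the projection argument of [16], with a factorization norm in the style of [17]. The lower bounds use the statistical query argument [18]. Our scalings are those of mean-field theory [19, 20, 21].

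## 3 Server-Side Backpropagation Framework

Let $P$ be the mixture of the clients' distributions over samples $\xi=(x,y)$, where $x\in\mathbb R^d$ and $\|x\|\le1$. The global loss is $F(\theta)=\mathbb E_\xi\,\ell(f_\theta(x),y)$, with $\xi\sim P$.

For an activation $\sigma$ and width $n$, put $\phi(u)=n^{-1/2}\sigma(\sqrt n\,u)$, applied coordinatewise. With $a_0=x$ and $f_\theta=\langle z,a_L\rangle$, we consider
$$
\text{plain: } a_k=\phi(W_ka_{k-1}),\qquad
\text{residual: } a_k=a_{k-1}+\tfrac1L V_kg_k,\quad g_k=\phi(U_ka_{k-1}).
$$
For residual networks we assume $d\le n$ and pad $x$ with zeros.

A *report* at weights $\theta'$ is an approximation of the aggregated last-layer gradient
$$
\nabla_zF(\theta')=\mathbb E_\xi[r\,a_L]\in\mathbb R^n,\qquad r=\ell'(f_{\theta'}(x),y).
$$
Derivatives of $\ell$ are in its first argument. A client computes its share of a report with one multi-step forward pass as in [4]. The server needs only the average over clients.

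### 3.1 Gradient Recovery Strategy

**Chains** -- Every gradient that we need is built from matrices of the form
$$
G=\mathbb E_\xi[uv^\top],\qquad u=\Delta_1A_2^\top\Delta_2\cdots A_m^\top\Delta_m w. \tag{1}
$$
The server knows $w\in\mathbb R^n$ and the $n\times n$ matrices $A_i$. The diagonal matrices $\Delta_i$ and the vector $v\in\mathbb R^{d'}$ depend on the sample and are unknown to it. For $\Lambda\ge1$, we call (1) a *$(\Lambda,\nu)$-chain* if
$$
\|\Delta_i\|\le\Lambda,\qquad \max_{j,l}|(A_i)_{jl}|\le\Lambda/n,\qquad \|w\|_\infty\le\Lambda/\sqrt n,\qquad \|v\|\le\nu .
$$
Throughout, a *Gaussian matrix* has independent $N(0,1/n)$ entries. Given independent Gaussian matrices $R_1\in\mathbb R^{n\times d'}$ and $R_2,\dots,R_m\in\mathbb R^{n\times n}$, the *sketch* of the chain is
$$
s=\mathbb E_\xi[\Delta_mR_m\cdots\Delta_1R_1v]\in\mathbb R^n. \tag{2}
$$

**Perturbed Forward Pass** -- The server selects $J$ weight matrices and perturbs the $i$-th by $\lambda_i$ times a random direction. It requests reports at $\lambda=\tau\omega$ for all $\omega\in\{\pm1\}^J$, and forms
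$$
\tilde s=(2\tau)^{-J}\sum_{\omega}\omega_1\cdots\omega_J\;\mathrm{report}(\tau\omega). \tag{3}
$$
The direction for $W_k$ or $U_k$ is a Gaussian matrix. The direction for $V_k/L$ is a diagonal matrix of independent uniform signs, so this perturbation is small relative to the residual stream. All directions are independent. We will show that (3) approximates a sketch.

**Backward Pass on the Server** -- Algorithm 1 backpropagates a sketch through the entrywise products $A_i\odot R_i$. It then denoises the average by projecting onto
$$
\mathcal K=\Big\{XY^\top:\ \text{every row of $X$ has norm}\le\Lambda^{2m}/\sqrt n,\ \ \|Y\|_F\le\nu\Big\}\subset\mathbb R^{n\times d'},
$$
where the inner dimension is arbitrary. Equivalently, $\mathcal K$ consists of the off-diagonal blocks of positive semidefinite matrices whose first diagonal block has diagonal entries at most $\Lambda^{4m}/n$ and whose second has trace at most $\nu^2$. Hence $\mathcal K$ is convex, compact, and symmetric. The projection is a semidefinite program of polynomial size.

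> **Algorithm 1: Server-Side Backward Pass.**
>
> **Input:** $w,A_2,\dots,A_m$, and $q$ approximate sketches $\tilde s^h$ with their matrices $R^h_1,\dots,R^h_m$.
>
> 1. For $h=1,\dots,q$:
>    - Set $b\leftarrow w\odot\tilde s^h$.
>    - For $i=m,\dots,2$, set $b\leftarrow n(A_i\odot R_i^h)^\top b$.
>    - Set $Z^h\leftarrow n\,\mathrm{diag}(b)R_1^h$.
> 2. **Output** the Frobenius projection $\widehat G$ of $\frac1q\sum_hZ^h$ onto $\mathcal K$.

> **Algorithm 2: One Round with Weak Clients Only (Plain Network).**
>
> 1. For each $k$, perturb $W_k,\dots,W_L$ and form (3). Repeat with $q$ independent draws.
> 2. For each $k$, run Algorithm 1 with $w=z$ and $A_i=W_{k+i-1}$.
> 3. Combine the outputs with one unperturbed report into an estimate $\widehat\nabla_t$.
> 4. Set $\theta_{t+1}=\Pi_\Theta(\theta_t-\gamma\widehat\nabla_t)$, with $\Theta$ as in Assumption 2.

For a residual network, steps 1 and 2 are applied to short random subsequences of blocks, as specified in the proof of Theorem 2. All requests are chosen before any report arrives, so they fit in one communication round.

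### 3.2 Convergence Analysis

Fix $B\ge1$. Our analysis uses the following assumptions.

**Assumption 1.** The functions $\sigma$ and $\ell(\cdot,y)$ are infinitely differentiable, and $|\sigma(0)|,|\sigma'|,|\ell'(0,y)|,|\ell''|\le B$. Each higher derivative is bounded by a constant that depends only on its order.

**Assumption 2.** The weights lie in the following convex set $\Theta$.

- *Plain:* the rows of $W_1$ have norm at most $B/\sqrt n$, the entries of $W_2,\dots,W_L$ have magnitude at most $B/n$, and $\|z\|_\infty\le B/\sqrt n$.
- *Residual:* the rows of each $U_k$ and the columns of each $V_k$ have norm at most $B/\sqrt n$, and $\|z\|\le B$.

**Assumption 3.** Conditionally on earlier rounds, the error of each report satisfies $\mathbb E\|\text{error}\|^4\le\eta^4$, where $\eta\le1$. The errors may depend arbitrarily on the perturbations.

Assumption 1 covers tanh, GELU, and softplus, with the logistic loss or the squared loss on bounded labels. Assumption 3 accommodates mini-batches and quantization. No similarity or overlap between clients is assumed.

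For plain networks we use the Euclidean norm on parameters. For residual networks we use
$$
\|\theta\|^2=\|z\|^2+\tfrac1L\textstyle\sum_k\big(\|U_k\|_F^2+\|V_k\|_F^2\big).
$$
The block components of $\nabla F$ are then $L\,\partial F/\partial U_k$ and $L\,\partial F/\partial V_k$. In these norms the natural scale of the gradient is of order one.

We write $c$ for absolute constants. Constants $C$ depend only on the bounds in Assumptions 1 and 2 and, *for plain networks only*, on $L$. All proofs are in the Appendix.

**Theorem 1.** *Consider a plain network under Assumptions 1–3, and let $0<\tau\le1$. Steps 1–3 of Algorithm 2 use at most $2^{L+1}q$ reports and ensure*
$$
\mathbb E\big\|\widehat\nabla-\nabla F(\theta)\big\|^2\le (cB^{12})^L\sqrt{\frac{1+d/n}{q}}+C\left(\tau+\frac1{\sqrt n}+\frac{\eta}{\tau^L}\right).
$$

**Theorem 2.** *Consider a residual network under Assumptions 1–3. For every $\epsilon\in(0,\frac12]$ there are $\delta>0$ and $J\le C\log(1/\epsilon)$, independent of $n$, $L$, $\theta$, and $P$, with the following property. If*
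$$
\tau+n^{-1/2}+\eta\,\tau^{-J}\le\delta,
$$
*then $CL\epsilon^{-7}$ reports give an estimate with $\mathbb E\|\widehat\nabla-\nabla F(\theta)\|^2\le\epsilon^2$.*

Lemma 5 shows that $\nabla F$ is $\beta$-Lipschitz on $\Theta$ for some $1\le\beta\le C$. Set $\gamma=1/(2\beta)$. We measure stationarity by
$$
\mathcal G(\theta)=\gamma^{-1}\big(\theta-\Pi_\Theta(\theta-\gamma\nabla F(\theta))\big),
$$
which equals $\nabla F(\theta)$ when the projection is inactive.

**Theorem 3.** *Under Assumptions 1–3, suppose every round uses Theorem 1 or Theorem 2 with mean-square error at most $\epsilon^2$. Then*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\mathcal G(\theta_t)\|^2\le\frac CT+6\epsilon^2,
\qquad
\mathbb E\|\theta_T-\theta_T^\circ\|\le(3/2)^T\epsilon,
$$
*where $\theta^\circ_t$ denotes exact projected gradient descent with the same initial point and step size.*

**Remark 1.** At fixed depth, Theorem 1 gives error $\epsilon$ when
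$$
q\ge C(1+d/n)\epsilon^{-4},\qquad n\ge C\epsilon^{-4},\qquad \tau\le\epsilon^2/C,\qquad \eta\le\epsilon^2\tau^L/C.
$$
For $d\le n$, neither the number of passes nor the required accuracy depends on the width, although a hidden layer has $n^2$ parameters.

**Remark 2.** Theorem 3 needs no strong client. For plain networks, the term that remains as the number of reports and their accuracy increase is $O(n^{-1/2})$. It vanishes with the width for every distribution of data across clients. The second inequality says that, over any fixed horizon, weak clients can reproduce the model that strong clients would have trained, up to a multiple of $\epsilon$.

## 4 Limits of Gradient Recovery

We now examine whether a different server could succeed with less. Consider a plain network with the squared loss $\frac12(f-y)^2$ and an activation satisfying Assumption 1 and $\sigma(0)=0\ne\sigma'(0)$. Let $o=\mathbf 1/\sqrt n$, and take
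$$
W_1=0,\qquad W_2=\dots=W_L=oo^\top,\qquad z=o .
$$
Every client holds the sample $(\mu,1)$, where $\mu$ is uniform on the unit sphere of $\mathbb R^d$. The first-layer gradient is $G=-\sigma'(0)^L\,o\mu^\top$. A server *succeeds* if its output is within $\frac12\|G\|_F$ of $G$.

**Theorem 4.** *Let $\tau,\eta\in(0,1]$. Suppose a randomized server makes $Q$ adaptive requests, each with $\|W_k'-W_k\|_{\rm op}\le\tau$ for all $k$ and $\|z'\|\le B$. In each case below, there is a rule for answering with error at most $\eta$ under which the stated bound holds.*

1. *If $\eta\ge C\tau^L$, the success probability is at most $C(Q+1)\exp(-d\tau^{2L}/C)$.*
2. *If the answers are loss values instead of last-layer gradients, it is at most $C(Q+1)\exp(-d\eta^2/C)$.*
3. *For last-layer gradients and any $\eta$, it is at most $2(C/\eta)^{nQ}\exp(-d/C)$.*

**Remark 3.** Take $d=n$ large, with $L$ fixed and $\tau$ fixed and small. Our perturbations then have operator norm at most $3\tau$, except with exponentially small probability. By Theorem 1, a bounded number of reports succeeds with probability at least $2/3$ when $\eta\le\tau^L/C$. By part 1, $e^{\Omega(n)}$ reports are necessary when $\eta\ge C\tau^L$. Thus $\tau^L$ is the precision threshold, up to constants. Theorem 2 shows that skip connections remove this exponential dependence on depth.

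## 5 Conclusion

For wide smooth networks with bounded mean-field weights, accurate last-layer gradients at perturbed weights suffice to train every layer. The server performs the backward pass on aggregated reports, and their number does not grow with the width.

Our results concern query complexity, and we make no claim that the constants are practical. They do not cover ReLU activations or square weight matrices at the standard Gaussian initialization scale. Whether width-independent recovery is possible under operator norm bounds alone remains open.

## Appendix

### A Theoretical Analysis Preliminary

**Notations** -- For matrices, $\|\cdot\|$ is the operator norm. The symbol $\mathbb E_\xi$ averages over data, and $\mathbb E$ averages over the server's randomness and the reporting errors. We write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. At the unperturbed weights, $D_k$ is the diagonal matrix with diagonal $\sigma'(\sqrt nW_ka_{k-1})$ in the plain case and $\sigma'(\sqrt nU_ka_{k-1})$ in the residual case.

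**Standard Facts** -- We use Theorems 4.4.5 and 5.1.4 of [22] in the following forms.

- An $n_1\times n_2$ Gaussian matrix satisfies $\|R\|_p\le c_p(\sqrt{n_1}+\sqrt{n_2})/\sqrt n$.
- A 1-Lipschitz function on the unit sphere of $\mathbb R^d$ deviates from its mean by more than $u$ with probability at most $2e^{-du^2/c}$.

**Regular Maps** -- Fix a sample, and view the activations as random smooth functions of $\lambda\in[-1,1]^J$. For a random quantity, $X=O(\rho)$ means that $\|X\|_p\le C_p\rho$ for every $p\ge2$. The constant may also depend on $J$ and on the order of any derivative involved. It is uniform in $n$, $d$, $\lambda$, and the sample. For residual networks it is also uniform in $L$.

A random vector $b$ is *diffuse* if $\langle w,b\rangle=O(\|w\|/\sqrt n)$ for every deterministic $w$. Minkowski's inequality, applied to the squared coordinates, then gives
$$
Ab=O(\|A\|_F/\sqrt n)\quad\text{for every deterministic matrix }A. \tag{4}
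$$
For $S\subseteq[J]$, let $\partial_S=\prod_{i\in S}\partial/\partial\lambda_i$. A random map $a(\lambda)$ is *regular* if:

- $a$ and all its partial derivatives are $O(1)$;
- $a(0)$ is deterministic;
- $\partial_Sa(0)$ is diffuse for every nonempty $S$.

### B Proof of Main Theorems and Lemmas

**Proof of Theorem 1.** Backpropagation gives
$$
\frac{\partial F}{\partial W_k}=\mathbb E_\xi\big[D_kW_{k+1}^\top D_{k+1}\cdots W_L^\top D_Lz\;(r\,a_{k-1})^\top\big].
$$
Since $\|W_k\|\le B$, we have $\|a_k\|\le B+B^2\|a_{k-1}\|$. Hence $\|a_k\|\le(2B^2)^k$ and $|r|\le(2B^2)^{L+1}$. The gradient is therefore a $(B,\nu)$-chain of length $m=L-k+1$, with $\nu=(2B^2)^{2L}$ and $d'\in\{d,n\}$.

By Lemma 2(i), the vector (3) is a sketch of this chain up to an $L^4$ error of $C(\tau+n^{-1/2})+\eta\tau^{-L}$. Apply Lemma 1 and sum over $k$. The unperturbed report adds at most $\eta^2\le\eta\tau^{-L}$ to the squared error. The number of reports is $1+q\sum_{m=1}^L2^m\le2^{L+1}q$. ∎

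**Proof of Theorem 2.** After rescaling $\epsilon$, it suffices to estimate each block component with root-mean-square error $C\epsilon$. The $z$ component is one report, and we take $\delta\le\epsilon$.

*Expansion into chains.* The discrete Grönwall inequality gives $\|a_k\|,\|g_k\|,|r|\le C$. The vectors $p_k=\partial f/\partial a_k$ satisfy
$$
p_L=z,\qquad p_{k-1}=p_k+\tfrac1LU_k^\top D_kV_k^\top p_k .
$$
For a nonempty set $I=\{k_1<\dots<k_m\}$, define
$$
u_I=D_{k_1}A_2^\top D_{k_2}\cdots A_m^\top D_{k_m}w,\qquad A_i=U_{k_i}V_{k_{i-1}},\qquad w=V_{k_m}^\top z .
$$
By Cauchy–Schwarz, the entries of $A_i$ have magnitude at most $B^2/n$, and those of $w$ at most $B^2/\sqrt n$. Expanding $p_k$ over subsets $I\subseteq\{k+1,\dots,L\}$ yields
$$
L\frac{\partial F}{\partial U_k}=\sum_IL^{-|I|}\,\mathbb E_\xi\big[u_{\{k\}\cup I}\,(ra_{k-1})^\top\big], \tag{5}
$$
$$
L\frac{\partial F}{\partial V_k}=z\,\mathbb E_\xi[rg_k]^\top+\sum_{I\ne\emptyset}L^{-|I|}\,U_{\min I}^\top\,\mathbb E_\xi\big[u_I\,(rg_k)^\top\big]. \tag{6}
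$$
Every expectation inside these sums is a $(B^2,C)$-chain.

*Estimating one term.* For (5), perturb both matrices in every block of $\{k\}\cup I$. For (6), do the same but leave $U_k$ unperturbed. Multiply (3) by the last sign matrix.

In the notation of Lemma 2, the matrices $R_0,R_1E_0,\dots,R_mE_{m-1}$ are independent Gaussian matrices. Parts (ii) and (iii) of that lemma therefore give an approximate sketch of the required chain, and Algorithm 1 applies. For the first term of (6), part (iii) gives $\mathbb E_\xi[rg_k]$ directly.

*Sampling the terms.* Each of (5) and (6) has the form $\sum_m\alpha_m\bar G_m$, where
$$
\alpha_m=\binom{L-k}{m}L^{-m}\le\frac1{m!}.
$$
Here $\bar G_m$ is an average, over sets $I$ of size $m$, of matrices of Frobenius norm at most $C^{m+1}$. Let $\bar m$ be the least integer with $\sum_{m>\bar m}C^{m+1}/m!\le\epsilon$. Then $\bar m=o(\log(1/\epsilon))$ as $\epsilon\to0$. Put $J=2\bar m+2$.

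For each $m\le\min(\bar m,L-k)$, draw $\lceil\epsilon^{-2}\rceil$ independent uniform sets of size $m$. The total root-mean-square sampling error is at most $\epsilon\sum_mC^{m+1}/m!\le C'\epsilon$.

By Lemmas 1 and 2, $q=C^{\bar m+1}\epsilon^{-4}$ sketches estimate each sampled term to root-mean-square error $\epsilon$, provided $\delta$ is small enough. This choice of $\delta$ depends only on $\epsilon$ and the bounds in the assumptions. Since $\sum_m\alpha_m\le3$, the total error is $C\epsilon$.

Each sketch takes at most $2^J$ reports. One block therefore takes at most $C^{\bar m+1}\epsilon^{-6}\le C'\epsilon^{-7}$ reports. ∎

**Proof of Theorem 3.** Put $\zeta_t=\widehat\nabla_t-\nabla F(\theta_t)$ and $b_t=(\theta_t-\theta_{t+1})/\gamma$. The projection inequality gives $\langle\widehat\nabla_t,b_t\rangle\ge\|b_t\|^2$. By smoothness,
$$
F(\theta_{t+1})-F(\theta_t)\le-\tfrac{3\gamma}4\|b_t\|^2+\gamma\|\zeta_t\|\|b_t\|\le-\tfrac\gamma4\|b_t\|^2+\tfrac\gamma2\|\zeta_t\|^2 .
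$$
Projections are nonexpansive, so $\|\mathcal G(\theta_t)\|\le\|b_t\|+\|\zeta_t\|$. By Lemma 5, $F$ varies by at most $C$ on $\Theta$. Summing over $t$ proves the first bound.

Nonexpansiveness also gives
$$
\|\theta_{t+1}-\theta^\circ_{t+1}\|\le\tfrac32\|\theta_t-\theta_t^\circ\|+\gamma\|\zeta_t\|.
$$
Since $\gamma\le\frac12$, the second bound follows. ∎

**Proof of Theorem 4.** Fix the server's randomness. A fixed output $\widehat G$ succeeds only if $\mu$ is within $1/2$ of $-\sigma'(0)^{-L}\widehat G^\top o$. Such $\mu$ lie in a cap $\{\langle\mu,\mu_0\rangle\ge1/2\}$ with $\|\mu_0\|=1$. This cap has measure at most $2e^{-d/C}$.

For any admissible request, $\|W_k'\|\le2$. Hence the activations and the loss are bounded by $C$ and are $C$-Lipschitz in $\mu$.

*Part 1.* For a given request, let $\mathcal A$ be the set of $\mu$ for which every $\langle o,a_k(\mu)\rangle$ is within $\tau^L$ of its mean. Its complement has measure at most $2Le^{-d\tau^{2L}/C}$. We may assume that this is less than one.

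For $\mu,\mu'\in\mathcal A$, let $\rho_k=\|a_k(\mu)-a_k(\mu')\|$. Since $W_1=0$ and $W_k=oo^\top$ for $k\ge2$,
$$
\rho_1\le2B\tau,\qquad \rho_k\le B(2\tau^L+\tau\rho_{k-1}).
$$
Thus $\rho_L\le C\tau^L$. The exact report $(\langle z',a_L\rangle-1)a_L$ therefore varies by at most $\eta$ on $\mathcal A$.

Choose the exact report at one point of $\mathcal A$ as a reference answer, depending only on the request. Return it when $\mu\in\mathcal A$, and return the exact report otherwise. Running the server on reference answers fixes $Q$ requests and one output. The actual run agrees with this run unless $\mu$ lies outside one of the $Q$ corresponding sets. A union bound proves the claim.

*Part 2.* Use the same argument with the mean loss as the reference answer. It is within $\eta$ of the true loss except on a set of measure $2e^{-d\eta^2/C}$.

*Part 3.* Round each report to an $\eta$-net of the ball of radius $C$ in $\mathbb R^n$. There are at most $(C/\eta)^{nQ}$ transcripts, and hence at most that many outputs. Apply a union bound. ∎

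**Lemma 1.** *(decoding) Let $G$ be a $(\Lambda,\nu)$-chain of length $m$. Let $\tilde s^h=s^h+\zeta^h$ for $h=1,\dots,q$, where the $s^h$ are sketches with independent matrices and $\|\zeta^h\|_4\le\varrho$. The errors may depend on all the matrices. Then Algorithm 1 ensures*
$$
\mathbb E\|\widehat G-G\|_F^2\le(c\Lambda^4)^m\left(\nu^2\sqrt{\frac{1+d'/n}q}+\nu\varrho\right).
$$

*Proof.* By scaling, take $\nu=1$. Put $\Gamma=\Lambda^{2m}$. In (1) we have $\|u\|_\infty\le\Gamma/\sqrt n$, so the second moment matrix of $(u,v)$ shows that $G\in\mathcal K$. Elements of $\mathcal K$ have Frobenius norm at most $\Gamma$. The claim is therefore trivial unless $q\ge d'/n$, which we now assume.

Define $|Z|_{\mathcal K}=\max_{G'\in\mathcal K}\langle G',Z\rangle$, so that $|Z|_{\mathcal K}\le\Gamma\|Z\|_F$. With $\bar Z=\frac1q\sum_hZ^h$, the projection inequality gives
$$
\|\widehat G-G\|_F^2\le\langle\widehat G-G,\bar Z-G\rangle\le2|\bar Z-G|_{\mathcal K}. \tag{7}
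$$
For any vectors $b^h$ and matrices $R^h$, let $R^{\rm st}$ stack the $R^h$ vertically. Then
$$
\Big|\sum_hn\,\mathrm{diag}(b^h)R^h\Big|_{\mathcal K}\le\Gamma\sqrt n\,\Big(\sum_h\|b^h\|^2\Big)^{1/2}\|R^{\rm st}\|. \tag{8}
$$
Indeed, the inner product with $XY^\top\in\mathcal K$ is at most $\Gamma\sqrt n\sum_{h,j}|b^h_j|\,\|(R^hY)_j\|$, where $(R^hY)_j$ is the $j$-th row. Cauchy–Schwarz and $\|Y\|_F\le1$ give (8).

For one sketch, write
$$
M_i=nA_i\odot R_i,\qquad M=M_2^\top\cdots M_m^\top\mathrm{diag}(w),\qquad H=\Delta_mR_m\cdots R_2\Delta_1 .
$$
The entries of $M_i$ are independent centered Gaussians of variance at most $\Lambda^2/n$. Adding independent Gaussian entries to make all variances equal to $\Lambda^2/n$, and applying Jensen's inequality, gives $\|M_i\|_4\le c\Lambda$.

Let $\kappa=\sqrt n\,\|M\|\sup_\xi\|H\|$. Independence across $i$, with Cauchy–Schwarz for each factor $\|M_i\|\|R_i\|$, gives
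$$
\|M\|_4\le(c\Lambda)^m/\sqrt n,\qquad \|\kappa\|_2\le c^m\Gamma. \tag{9}
$$
Let $Z_0=n\,\mathrm{diag}(Ms)R_1$ and $Z_1=\mathbb E[Z_0\mid R_2,\dots,R_m]$. We split
$$
\bar Z-G=\underbrace{\tfrac1q\textstyle\sum_h(Z^h-Z_0^h)}_{T_1}+\underbrace{\tfrac1q\textstyle\sum_h(Z_0^h-Z_1^h)}_{T_2}+\underbrace{\tfrac1q\textstyle\sum_hZ_1^h-G}_{T_3}.
$$

**Bounding $T_1$.** Apply (8) with $b^h=M^h\zeta^h$. Cauchy–Schwarz and (9) give
$$
\mathbb E|T_1|_{\mathcal K}\le\frac\Gamma q\cdot\sqrt q\,(c\Lambda)^m\varrho\cdot c\big(\sqrt q+\sqrt{d'/n}\big)\le c^m\Gamma^2\varrho .
$$

**Bounding $T_2$.** Condition on all $R_i^h$ with $i\ge2$. Define
$$
b(R)=M\,\mathbb E_\xi[HRv],\qquad \Phi(R,R')=n\,\mathrm{diag}(b(R))R'.
$$
Then $\Phi$ is bilinear and $Z_0=\Phi(R_1,R_1)$. Let $R'$ be an independent copy of $R=R_1$. The matrices $R_\pm=(R\pm R')/\sqrt2$ are independent Gaussian matrices, and
$$
\Phi(R,R)-\Phi(R',R')=\Phi(R_+,R_-)+\Phi(R_-,R_+).
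$$
Averaging the left side over $R'$ gives $Z_0-Z_1$. By Jensen's inequality,
$$
\mathbb E|T_2|_{\mathcal K}\le\frac2q\,\mathbb E\Big|\sum_hn\,\mathrm{diag}(b^h)R'^h\Big|_{\mathcal K},\qquad b^h=b^h(R^h).
$$
Given the $b^h$, this sum has the law of $n\,\mathrm{diag}(\bar b)R'$, where $\bar b_j^2=\sum_h(b_j^h)^2$. Since $\mathbb E\|Rv\|^2\le1$, we have $\mathbb E\|b^h\|^2\le\mathbb E\kappa^2/n$. Applying (8) to the single matrix $R'$ yields
$$
\mathbb E|T_2|_{\mathcal K}\le c^m\Gamma^2\sqrt{(1+d'/n)/q}.
$$

**Bounding $T_3$.** Entry $(j_1,j_0)$ of $Z_0$ equals
$$
\sum_{j_2,\dots,j_m}w_{j_m}s_{j_m}\prod_{i=2}^m(A_i)_{j_ij_{i-1}}\prod_{i=1}^mn(R_i)_{j_ij_{i-1}} .
$$
Expand $s_{j_m}$ in (2) as a sum over index paths. Only the path $(j_0,\dots,j_m)$ survives the expectation. It contributes the factor $\mathbb E_\xi[v_{j_0}\prod_i(\Delta_i)_{j_ij_i}]$. Comparing with (1) gives $\mathbb EZ_1=\mathbb EZ_0=G$.

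Averaging over $R_1$ alone gives $(Z_1)_{jl}=\mathbb E_\xi[(MH)_{jj}v_l]$, so $\|Z_1\|_F\le\kappa$. By independence across $h$,
$$
\mathbb E|T_3|_{\mathcal K}\le\Gamma\|\kappa\|_2/\sqrt q\le c^m\Gamma^2/\sqrt q .
$$
Substituting the three bounds into (7) proves the lemma. ∎

**Lemma 2.** *(sketching) Under Assumptions 1–3, for $0<\tau\le1$, the vector (3) satisfies*
$$
\big\|\tilde s-\mathbb E_\xi[r\psi]\big\|_4\le C_J(\tau+n^{-1/2})+\eta\tau^{-J}.
$$
*Here $r$ and the activations are evaluated at the unperturbed weights, and $\psi$ is as follows.*

- *(i) If $W_k,\dots,W_L$ are perturbed along $R_1,\dots,R_m$, then $\psi=D_LR_m\cdots D_kR_1a_{k-1}$.*
- *(ii) If $U_{k_i}$ and $V_{k_i}/L$ are perturbed along $R_i$ and a sign matrix $E_i$, for $k_0<\dots<k_m$, then $\psi=E_mD_{k_m}R_m\cdots E_0D_{k_0}R_0\,a_{k_0-1}$.*
- *(iii) If $U_{k_0}$ is left unperturbed in (ii), then $D_{k_0}R_0a_{k_0-1}$ is replaced by $g_{k_0}$.*

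*Proof.* Fix a sample. We first show that $a_L$ is regular and that
$$
\partial_{[J]}a_L(0)=\psi+O(n^{-1/2}). \tag{10}
$$
The input to the first perturbed layer is bounded and constant in $\lambda$, hence regular. In case (i), apply Lemma 3 to each perturbed layer. Earlier remainders stay $O(n^{-1/2})$, because square Gaussian matrices have norm $O(1)$.

In cases (ii) and (iii), a perturbed block maps a regular input $a$ to
$$
a^+=a+(V/L+\lambda_jE)\,g,\qquad g=\phi((U+\lambda_iR)a).
$$
By Lemma 3, $g$ is regular, and the coordinates of $g$ and its derivatives are $O(n^{-1/2})$. This also holds for the constant vector $g=g_{k_0}$ in the first block of case (iii). Thus $a^+$ and all its derivatives are $O(1)$. At $\lambda=0$,
$$
\partial_Sa^+=E\,\partial_{S\setminus\{j\}}g\quad(j\in S),\qquad
\partial_Sa^+=\partial_Sa+\tfrac1LV\partial_Sg\quad(j\notin S).
$$
The first vector is diffuse by Khintchine's inequality and the coordinate bounds, since $E$ is independent of $g$. For nonempty $S$, the second is diffuse because $\|V\|\le B$. Hence $a^+$ is regular.

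Lemma 4 handles each run of unperturbed blocks. There are at most $J$ perturbed blocks and $J$ subsequent runs, so the constants do not depend on $L$. Composing the derivative formulas gives (10).

Next consider $r(\lambda)=\ell'(\langle z,a_L\rangle,y)$. By Faà di Bruno's formula and Hölder's inequality, $r$ and all its derivatives are $O(1)$. For nonempty $S$, every term of $\partial_Sr(0)$ has a factor $\langle z,\partial_Ta_L(0)\rangle$ with $T\neq\emptyset$, and this factor is $O(n^{-1/2})$. The product rule and (10) give
$$
\partial_{[J]}(ra_L)(0)=r(0)\psi+O(n^{-1/2}).
$$
The mixed difference of $ra_L$ in (3) is the average of $\partial_{[J]}(ra_L)$ over $[-\tau,\tau]^J$. The derivatives of order $J+1$ are $O(1)$, so this average differs from the value at zero by $O(\tau)$.

Finally, average over $\xi$ using Minkowski's inequality. The reporting errors add at most $\eta\tau^{-J}$ in $L^4$. ∎

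### C Other Lemmas and Proofs

**Lemma 3.** *(perturbed layer) Let $a$ be regular and constant in $\lambda_i$. Let $R$ be a Gaussian matrix independent of $a$, and let the rows of the deterministic matrix $W$ have norm at most $B/\sqrt n$. Under Assumption 1, $g=\phi((W+\lambda_iR)a)$ is regular, and each coordinate of $g$ and of its derivatives is $O(n^{-1/2})$. At $\lambda=0$, for nonempty $S$,*
$$
\partial_Sg=\begin{cases}DR\,\partial_{S\setminus\{i\}}a+O(n^{-1/2}),&i\in S,\\ O(n^{-1/2}),&i\notin S,\end{cases}
$$
*where $D=\mathrm{diag}\,\sigma'(\sqrt nWa(0))$.*

*Proof.* Let $W_l$ and $R_l$ denote rows, and put $y_l=\sqrt n\langle W_l+\lambda_iR_l,a\rangle$. Let $b$ be $a$ or one of its derivatives. Then $|\sqrt n\langle W_l,b\rangle|\le B\|b\|$. Conditionally on $b$, the variable $\sqrt n\langle R_l,b\rangle$ is $N(0,\|b\|^2)$. Hence $y_l$ and all its derivatives are $O(1)$.

Since $g_l=n^{-1/2}\sigma(y_l)$, Faà di Bruno's formula and Hölder's inequality give the coordinate bounds. Summing squares shows that $g$ and its derivatives are $O(1)$.

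At $\lambda=0$, summing over the partitions $\pi$ of $S$,
$$
\partial_Sg_l=n^{-1/2}\sum_\pi\sigma^{(|\pi|)}(y_l)\prod_{T\in\pi}\partial_Ty_l .
$$
If $i\notin T$, then $\partial_Ty_l=\sqrt n\langle W_l,\partial_Ta\rangle=O(n^{-1/2})$, because $\partial_Ta$ is diffuse. A partition with such a block contributes $O(1/n)$ to each coordinate, and hence $O(n^{-1/2})$ to the vector.

The only other partition is the single block $S$ with $i\in S$. It contributes $DRb$, where $b=\partial_{S\setminus\{i\}}a$. Since $D$ is deterministic, $\langle w,DRb\rangle$ is conditionally Gaussian with mean zero and variance $\|Dw\|^2\|b\|^2/n$. Thus $DRb$ is diffuse. Every vector of size $O(n^{-1/2})$ is also diffuse, so $g$ is regular. ∎

**Lemma 4.** *(unperturbed blocks) Under Assumptions 1 and 2, let $a'$ be the output of a run of unperturbed residual blocks with regular input $a$. Then $a'$ is regular, and $\partial_Sa'(0)=\partial_Sa(0)+O(n^{-1/2})$ for nonempty $S$. The constants do not depend on $L$ or on the length of the run.*

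*Proof.* Let $\Psi_k(u)=V_k\phi(U_ku)$. We have $\|\Psi_k(u)\|\le C(1+\|u\|)$. The row bound on $U_k$ gives, for $j\ge1$,
$$
\big\|\Psi_k^{(j)}(u)[b_1,\dots,b_j]\big\|\le C_j\,\|U_kb_1\|\prod_{i=2}^j\|b_i\|. \tag{11}
$$
Since $(1+C/L)^L\le e^C$, all intermediate activations are $O(1)$.

Now apply a derivative $\partial^\alpha$ to $a_k=a_{k-1}+\Psi_k(a_{k-1})/L$. In Faà di Bruno's formula, the term with $j=1$ is linear in $\partial^\alpha a_{k-1}$. All other terms involve only derivatives of lower order. Induction on $|\alpha|$, simultaneously for all $p$, gives
$$
\|\partial^\alpha a_k\|_p\le(1+C/L)\|\partial^\alpha a_{k-1}\|_p+C_{\alpha,p}/L .
$$
Hence all derivatives are $O(1)$ throughout the run.

We prove the approximation at every intermediate layer by induction on $|S|$. Put $b_k=\partial_Sa_k(0)-\partial_Sa(0)$, which is zero at the start of the run.

In a term with $j\ge2$, the first argument is $\partial_Ta_{k-1}(0)$ for a nonempty proper subset $T$ of $S$. This vector is diffuse by the induction hypothesis. Since $\|U_k\|_F\le B$, (4) and (11) show that the term is $O(n^{-1/2})$.

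The term with $j=1$ has norm at most $C\|U_k\partial_Sa(0)\|+C\|b_{k-1}\|$. Using (4) again,
$$
\|b_k\|_p\le(1+C/L)\|b_{k-1}\|_p+\frac{C_p}{L\sqrt n}.
$$
Thus $b_k=O(n^{-1/2})$. In particular, $\partial_Sa_k(0)$ is diffuse. ∎

**Lemma 5.** *(smoothness) Under Assumptions 1 and 2, $\nabla F$ is bounded by $C$ and is $C$-Lipschitz on $\Theta$. Moreover, $\max_\Theta F-\min_\Theta F\le C$.*

*Proof.* Fix a sample and $\theta,\theta'\in\Theta$, and put $\rho=\|\theta-\theta'\|$. Let $\rho_k$ be the sum of the Frobenius distances between corresponding matrices of layer $k$. In the plain case $\rho_k\le\rho$. In the residual case $\frac1L\sum_k\rho_k^2\le2\rho^2$.

The forward and backward recursions bound $\|a_k\|$, $|r|$, and the norm of $p_k=\partial f/\partial a_k$ by $C$. In the residual case this uses $(1+C/L)^L\le e^C$. Hence $\|\nabla F\|\le C$. Since $\Theta$ has diameter at most $C$, the last claim follows.

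The map $\phi$ is $B$-Lipschitz, so the forward recursion gives $\|a_k-a_k'\|+|r-r'|\le C\rho$. In the residual case it also gives $\|g_k-g_k'\|\le C(\rho+\rho_k)$. Because $\sigma''$ is bounded,
$$
\|(D_k-D_k')b\|\le C\sqrt n\,\|b\|_\infty(\rho+\rho_k).
$$
In the backward pass, $D_k$ acts on $b=z$ or $b=W_{k+1}^\top D_{k+1}p_{k+1}$ in the plain case, and on $b=V_k^\top p_k$ in the residual case. Assumption 2 gives $\|b\|_\infty\le C/\sqrt n$ for each of these vectors. The backward recursion therefore yields $\|p_k-p_k'\|\le C\rho$.

Each gradient component of layer $k$ is a product of the bounded factors above, so it changes by at most $C(\rho+\rho_k)$. The $z$ component changes by at most $C\rho$. Averaging over samples and summing squares with the weights of the parameter norm proves the lemma. ∎
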